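\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{Assumption (#1).}\itshape}{\par\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\fM}{\mathfrak M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{center}
{\Large\textbf{Mean Field Games with Reflected Dynamics:\\[3pt] Purification of Equilibria by Rough Tariffs}}
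\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study mean field games whose state is a controlled diffusion reflected in a convex domain, with a compact action set in $\R^N$ and standard growth and moment conditions. We assume neither ellipticity nor the Filippov--Roxin convexity condition, so strict equilibria need not exist. We exhibit one explicit H\"older function $\ell$ of time with the following property. For every game whose coefficients are Lipschitz in the state and the measure and $1/2$-H\"older in time, and for every $\varepsilon\ne0$, adding $\varepsilon\,\ell(t)\cdot u$ to the running cost makes \emph{every} relaxed equilibrium strict and Markovian. The volatility may be controlled and degenerate. Almost every fractional Brownian path of Hurst index $H<1/42$ has the same property. If only the drift and volatility are Lipschitz, and the costs are merely continuous, a residual set of continuous $\ell$, depending on the game, still works. For uncontrolled volatility and a smooth boundary cost without interaction, the range improves to $H<1/2$, and the exponent $1/2$ is optimal in that class. Finally, consider smooth games on $\R^d$ with uncontrolled volatility, scalar actions and Lipschitz time dependence. A continuous function $\ell$ purifies all of them if and only if it agrees with no Lipschitz function on a set of positive measure.
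\end{abstract}

\section{Introduction}

Mean field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe the Nash equilibria of a large population through one representative agent. The most general existence theorems let that agent use relaxed controls, which spread each instant over several actions. The equilibria one would like to have are strict and Markovian: each agent plays a single action $\alpha(t,X_t)$, determined by the time and the current state.

We consider this question for the following game in a convex open set $D\subset\R^d$:
\begin{equation}\label{game}
\left\{
\begin{aligned}
&\text{(1) given a flow of measures $(\mu_t)$, minimize over $U$-valued controls}\\
&\qquad \E\Big(\int_0^T\big[f(t,X_t,\mu_t,u_t)+\ell(t)\cdot u_t\big]\dd t+\int_0^Th(t,X_t,\mu_t)\cdot\dd K_t+g(X_T,\mu_T)\Big),\\
&\qquad \dd X_t+\dd K_t=b(t,X_t,\mu_t,u_t)\,\dd t+\sigma(t,X_t,\mu_t,u_t)\,\dd B_t,\qquad X_0\sim\lambda,\\
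&\quad\ \ \text{where $K$ reflects $X$ normally in $\bar D$;}\\
&\text{(2) require that an optimal state satisfy $\mathrm{Law}(X_t)=\mu_t$ for all $t$.}
\end{aligned}
\right.
\end{equation}
The usual game has $\ell=0$. We call the deterministic function $\ell$ a \emph{tariff}. It is a price on actions, known in advance and common to all agents.

For $D=\R^d$, Lacker \cite{Lacker} constructed relaxed solutions, and strict Markovian ones under the convexity condition of Filippov and Roxin \cite{Filippov,Roxin}. That condition asks that the set of triples $(b,\sigma\sigma^\top,z)$ with $z\ge f$, obtained as the action varies, be convex. Laayoun and Missaoui \cite{LM} treated reflection by penalization. They obtain relaxed solutions in general, and strict Markovian solutions under uniform ellipticity and convexity. Without convexity they approximate a relaxed solution by strict controls, which need not be equilibria. Convexity plays the same role in the recent papers \cite{DT,LW}. The obstruction is real: Remark~\ref{rem:examples} gives games, with and without noise, that have no strict Markovian solution.

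We show that the obstruction disappears after an arbitrarily small perturbation, which can be chosen once for all games with Lipschitz data. Let $e_1,e_2,\dots$ run periodically through the canonical basis of $\R^N$, and set
\begin{equation}\label{weier}
\ell^\gamma(t)=\sum_{k\ge1}2^{-\gamma k}\cos(2^kt)\,e_k,\qquad 0<\gamma<1 .
\end{equation}
Say that $\ell$ \emph{purifies} a game if, for every $\varepsilon\neq0$, every relaxed solution of \eqref{game} with tariff $\varepsilon\ell$ is strict and Markovian. Our standing assumption is that of \cite{LM}, with all moments of $\lambda$ finite. We prove the following.
\begin{itemize}
\item For $\gamma<1/42$, the tariff $\ell^\gamma$ purifies every game whose coefficients are Lipschitz in $(x,\mu)$ and $1/2$-H\"older in $t$. The domain may be nonsmooth, and the volatility may be controlled and degenerate. Without this extra regularity, each game is still purified by a residual set of continuous tariffs (Theorem~\ref{thm:main}).
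\item Suppose that the coefficients have this regularity, that the volatility is uncontrolled, and that $h$ is smooth and independent of $\mu$. Then every $\gamma<1/2$ works, and the exponent $1/2$ is optimal in this class (Theorem~\ref{thm:half}).
\item For smooth games on $\R^d$ with uncontrolled volatility and Lipschitz time dependence, every $\gamma<1$ works. For scalar actions we characterize the tariffs that purify all such games (Theorem~\ref{thm:smooth}).
\end{itemize}
In each case $\ell^\gamma$ may be replaced by a typical fractional Brownian path of Hurst index $\gamma$, and the exceptional null set does not depend on the game. Since relaxed solutions exist, the perturbed games have exact strict Markovian equilibria. Ordinary stochastic control problems are covered as games without interaction. We do not claim that $1/42$ is optimal.

The closest earlier results that we know are of two kinds. Harsanyi \cite{Harsanyi} purified finite games by private random shocks to the payoffs. Here there is no private information, and the oscillation of a public price takes the place of the shock. In deterministic nonconvex control, minimizers exist for generic integrands \cite{IZ,Zaslavski}, and Stegall's principle \cite{Stegall} produces minimizers after small linear perturbations. Those perturbations depend on the problem. In a game this is a serious difficulty, since the problem faced by an agent depends on the equilibrium, which moves with the perturbation. The idea that one irregular path can regularize a whole class of problems appears, for differential equations, in Catellier and Gubinelli \cite{CG}.

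The proofs rest on an approximate law of demand. Over a time lag $\tau$, optimal actions move against the tariff, up to an error $\tau^\beta$ whose size does not depend on the regularity of the tariff. If the tariff moves by much more than $\tau^\beta$, a persistent mixture of actions violates this law. For controlled volatility we prove the law by combining the penalization used in \cite{LM}, estimated as in S\l omi\'nski \cite{Slominski}, with Krylov's method of shaking the coefficients \cite{Krylov99,Krylov00}. The Markov property comes from the concatenation device of Brunick and Shreve \cite{BS}.

Section~\ref{sec:setting} contains the assumptions, the definition of roughness and the first main result. Section~\ref{sec:proof} proves that result. Section~\ref{sec:half} treats uncontrolled volatility, and Section~\ref{sec:smooth} treats smooth coefficients.

\section{Assumptions and Purification of MFG Solutions}\label{sec:setting}

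We write $W_p$ for the Wasserstein distances and $\|m\|=(\int|x|^2\dd m)^{1/2}$ for $m\in\cP_2(\R^d)$. The projection onto $\bar D$ is $\Pi$, and $|K|_t$ is the total variation of $K$ on $[0,t]$. The coefficients are defined for $t\in[0,T]$, $x\in\R^d$, $m\in\cP_2(\R^d)$ and $u\in U$. A tariff is an element of $C([0,T];\R^N)$.

\begin{assumption}{A}
\begin{description}
\item[(A.1)] The set $D$ is open and convex and contains $0$; the case $D=\R^d$ is allowed. The set $U\subset\R^N$ is compact. The law $\lambda$ is carried by $\bar D$ and has moments of all orders.
\item[(A.2)] The functions $b,\sigma,f$ are Borel, and continuous in $(x,m,u)$. The functions $g,h$ are continuous.
\item[(A.3)] The functions $b,\sigma$ are Lipschitz in $(x,m)$, uniformly in $(t,u)$, and
\[
|b|+|\sigma|+|h|\le C(1+|x|+\|m\|),\qquad |f|+|g|\le C(1+|x|+\|m\|)^2 .
\]
\end{description}
\end{assumption}

Assumption (A) is in force throughout. The next one is imposed only where stated.

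\begin{assumption}{R}
Each $\varphi\in\{b,\sigma,f,g,h\}$ satisfies
\begin{multline*}
|\varphi(t,x,m,u)-\varphi(s,y,m',u)|\\
\le C(1+|x|+|y|+\|m\|+\|m'\|)^C\big(|t-s|^{1/2}+|x-y|+W_2(m,m')\big).
\end{multline*}
\end{assumption}

\subsection{Relaxed MFGs with Reflected Dynamics}

\begin{definition}
Let $\mu\in C([0,T];\cP_2(\R^d))$. A \emph{relaxed control} consists of a filtered probability space, an initial state $X_0\sim\lambda$, a predictable $\cP(U)$-valued process $Q$, and a vector $M$ of continuous orthogonal martingale measures with intensity $Q_t(\dd u)\dd t$. Its state is the unique continuous adapted solution of
\begin{equation}\label{state}
\dd X_t+\dd K_t=\int_Ub(t,X_t,\mu_t,u)\,Q_t(\dd u)\,\dd t+\int_U\sigma(t,X_t,\mu_t,u)\,M(\dd u,\dd t)
\end{equation}
such that $X_t\in\bar D$, $K_0=0$, $|K|_T<\infty$ and
\begin{equation}\label{normal}
(X_t-y)\cdot\dd K_t\ge0\qquad\text{for all }y\in\bar D .
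\end{equation}
The set of laws of $(X,K,Q)$ is denoted by $\cR(\mu)$.
\end{definition}

Existence and uniqueness for \eqref{state} follow as in \cite{Tanaka}. Equivalently, $\cR(\mu)$ is the set of solutions of the corresponding martingale problem; see \cite{EM} and \cite[Proposition~2.2]{LM}. The cost of $P\in\cR(\mu)$ is
\[
J_\ell(\mu,P)=\E^P\Big(\int_0^T\!\!\int_U\big[f(t,X_t,\mu_t,u)+\ell(t)\cdot u\big]Q_t(\dd u)\dd t+\int_0^Th(t,X_t,\mu_t)\cdot\dd K_t+g(X_T,\mu_T)\Big).
\]

\begin{definition}
A \emph{relaxed MFG solution} with tariff $\ell$ is a law $P$ that minimizes $J_\ell(\mu,\cdot)$ over $\cR(\mu)$, where $\mu_t=P\circ X_t^{-1}$. A law $P$ is \emph{strict} if $Q_t$ is a Dirac mass $\dd t\otimes P$-a.e. It is \emph{strict Markovian} if $Q_t=\delta_{\alpha(t,X_t)}$, $\dd t\otimes P$-a.e., for some Borel $\alpha:[0,T]\times\R^d\to U$.
\end{definition}

Under (A), a relaxed MFG solution exists for every tariff. This is the existence assertion of \cite[Theorem~2.2]{LM}, applied to the running cost $f+\ell\cdot u$; for $D=\R^d$ see \cite{Lacker}. We use it only to know that the set of solutions is nonempty.

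From now on, $O(r)$ denotes a random variable whose $L^p$ norm is at most $C_p\,r$ for every $p<\infty$, with $C_p$ independent of the control. Fix $r_0>0$ with $\bar B(0,2r_0)\subset D$. By \eqref{normal},
\[
X_t\cdot\dd K_t\ge2r_0\,\dd|K|_t,\qquad (X_t-X_s)\cdot\dd K_t\ge0 .
\]
Apply It\^o's formula to $|X_t|^2$ and to $|X_t-X_s|^2$. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities then give
\begin{equation}\label{apriori}
\sup_t|X_t|+|K|_T=O(1),\qquad X_t-X_s=O(|t-s|^{1/2}).
\end{equation}
The constants depend on $\mu$ only through $\sup_t\|\mu_t\|$. For an MFG solution $\|\mu_t\|^2=\E|X_t|^2$, so Gronwall's lemma bounds this quantity as well. Hence there is $C_0$, independent of the tariff, such that the flow of every solution belongs to
\[
\fM=\Big\{\mu:\ \sup_t\int|x|^4\dd\mu_t\le C_0,\quad W_2(\mu_s,\mu_t)\le C_0|t-s|^{1/2}\ \text{ for all }s,t\Big\}.
\]
This set is compact in $C([0,T];\cP_2(\R^d))$.

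\subsection{Rough Tariffs}

Put $\Delta_\tau\ell(t)=\ell(t+\tau)-\ell(t)$ for $t\le T-\tau$, and $\Delta_\tau\ell(t)=0$ otherwise. A \emph{modulus} is a positive function $\omega$ with $\omega(\tau)\to0$ as $\tau\downarrow0$.

\begin{definition}\label{def:rough}
A tariff $\ell$ is \emph{$\omega$-rough} if there are $\tau_j\to0$ and $a_j>0$, with $a_j/\omega(\tau_j)\to\infty$, such that the functions $v_j=a_j^{-1}\Delta_{\tau_j}\ell$ satisfy:
\begin{description}
\item[i)] $v_j\to0$ weakly in $L^2([0,T];\R^N)$;
\item[ii)] $\limsup_j\int_0^T|w(t)\cdot v_j(t)|\,\dd t>0$ for every nonzero $w\in L^\infty([0,T];\R^N)$.
\end{description}
When $\omega(\tau)=\tau^\beta$ we say that $\ell$ is \emph{$\beta$-rough}.
\end{definition}

If $\ell$ is $\omega$-rough, then so is $\varepsilon\ell$ for every $\varepsilon\ne0$. In proving that a rough tariff purifies, we may therefore take $\varepsilon=1$.

\begin{proposition}\label{prop:rough}
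\begin{description}
\item[1)] The $\gamma$-H\"older function $\ell^\gamma$ of \eqref{weier} is $\beta$-rough for every $\beta>\gamma$.
\item[2)] Almost every path of an $N$-dimensional fractional Brownian motion of Hurst index $H$ is $\beta$-rough for every $\beta>H$.
\item[3)] For every modulus $\omega$, the $\omega$-rough tariffs form a residual subset of $C([0,T];\R^N)$.
\end{description}
\end{proposition}

\begin{proof}
1) Take $\tau_j=\pi2^{-j}$ and $a_j=2^{-\gamma j}$. The terms $k>j$ of \eqref{weier} have period $\tau_j$. Hence, on $[0,T-\tau_j]$,
\[
v_j(t)=-2\cos(2^jt)e_j+\sum_{r=1}^{j-1}2^{\gamma r}\big[\cos(2^{j-r}t+\pi2^{-r})-\cos(2^{j-r}t)\big]e_{j-r}.
\]
The $r$-th term is bounded by $\pi2^{-(1-\gamma)r}$. By the Riemann--Lebesgue lemma, $v_j\to0$ weakly, and $\cos(2^jt)v_j\to-e_i$ weakly along $j\equiv i\pmod N$. Testing the second limit against $\operatorname{sign}(w_i)w$ gives $\limsup_j\int|w\cdot v_j|\ge\int|w_i|$.

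2) Take $\tau_j=2^{-j}$ and $a_j=\tau_j^H$. On $[0,T-\tau_j]$, the process $v_j$ has the law of $\xi(\cdot/\tau_j)$, where $\xi(s)=B^H_{s+1}-B^H_s$. The process $\xi$ is stationary and Gaussian, and its covariance vanishes at infinity, so it is ergodic. Thus $\int_IF(v_j)\dd t\to|I|\,\E F(\xi(0))$ in probability for each rational interval $I\subset[0,T]$ and each of the functions $F(v)=v$, $|v|^2$ and $|c\cdot v|$, $c\in\mathbb Q^N$. Along a diagonal subsequence all these limits hold almost surely. Approximation by step functions in $L^2$ then gives i), and also $\int|w\cdot v_j|\to\sqrt{2/\pi}\int|w|$ for all bounded $w$.

3) Let $\mathcal O_j$ be the set of $\ell$ for which there are $k\ge j$ and $a>j\omega(\tau)$, where $\tau=\pi2^{-k}<T$, such that
\[
\sup_{t\le T-\tau}\big|a^{-1}\Delta_\tau\ell(t)+2\cos(2^kt)e_j\big|<1/j .
\]
This set is open. If $\ell_0$ is smooth and $a=(\tau+\omega(\tau))^{1/2}$, then $\ell_0+a\cos(2^k\cdot)e_j\in\mathcal O_j$ for large $k$, so $\mathcal O_j$ is dense. Every element of $\bigcap_j\mathcal O_j$ is $\omega$-rough, by the argument of 1).
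\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:main}
Let Assumption (A) hold.
\begin{description}
\item[1)] If (R) holds, every $\frac1{42}$-rough tariff purifies the game. This applies to $\ell^\gamma$ for $\gamma<\frac1{42}$, and to almost every fractional Brownian path of index $H<\frac1{42}$.
\item[2)] Without (R), the tariffs that purify the game form a residual subset of $C([0,T];\R^N)$.
\end{description}
For any such tariff $\ell$ and any $\varepsilon\neq0$, the game with tariff $\varepsilon\ell$ has a strict Markovian solution, and has no relaxed solution of any other kind.
\end{theorem}

\begin{remark}\label{rem:examples}
Two examples show the role of the tariff. Both satisfy (A) and (R), with $U=\{-1,1\}$, $b=u$ and $h=0$. Let $Q^0=\frac12(\delta_{-1}+\delta_1)$.

(a) \emph{Lipschitz tariffs do not suffice.} Take $D=\R$, $\sigma=0$, $\lambda=\delta_0$ and $f=g=|x|$. Suppose that $\mathrm{Lip}(\ell)<1$ and $|\ell(T)|\le1$. Integration by parts shows that the cost is at least $(1-\mathrm{Lip}(\ell))\,\E\int_0^T|X_t|\dd t$. The control $Q^0$ has cost zero, so every optimal state vanishes identically. No strict control produces this state.

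(b) \emph{Ellipticity does not replace the tariff.} Take $D=(-1,1)$, $\sigma=1$, $g=0$, $\ell=0$, $\lambda$ uniform, and
\[
f(x,m)=\sum_{j\ge1}2^{-j}c_j(x)\int c_j\,\dd m,\qquad c_j(x)=\cos\frac{j\pi(x+1)}2 .
\]
The control $Q^0$ preserves $\lambda$ and has cost zero against any flow. A solution has cost $\int_0^T\sum_j2^{-j}(\int c_j\dd\mu_t)^2\dd t$, so it must have $\mu_t=\lambda$. If it used a feedback $\alpha$, It\^o's formula would give $\int\alpha(t,\cdot)c_j'\,\dd\lambda=0$ for all $j$ and a.e.\ $t$. This forces $\alpha=0\notin U$.
\end{remark}

\begin{remark}
For each $n$, the penalized game of \cite{LM} is a game on $\R^d$ that satisfies (A), and it satisfies (R) if the reflected game does. The tariffs of part 1) therefore purify the reflected game and all of its penalizations at once.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $\mu\in\fM$ and drop it from the coefficients. Under (R), the resulting functions satisfy
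\begin{equation}\label{frozen}
|\varphi(t,x,u)-\varphi(s,y,u)|\le C(1+|x|+|y|)^C\big(|t-s|^{1/2}+|x-y|\big).
\end{equation}
Let $J^*=\inf_PJ_\ell(\mu,P)$. We call $P$ \emph{$\eta$-optimal} if $J_\ell(\mu,P)\le J^*+\eta$. For $v\in\R^N$ and $q,q'\in\cP(U)$, define
\[
\Gamma_v(q,q')=\iint\big[v\cdot(u'-u)\big]^+q(\dd u)\,q'(\dd u'),\qquad
\Lambda_\tau(P)=\E^P\int_0^{T-\tau}\Gamma_{\Delta_\tau\ell(t)}(Q_t,Q_{t+\tau})\,\dd t .
\]
The quantity $\Lambda_\tau(P)$ measures how much the action moves in the same direction as its price.

\paragraph*{Strategy of the Proof.}
In Subsection~\ref{sub:feedback} we show that a bound on $\Lambda_\tau$, valid for all optimal controls, forces them to be strict Markovian when $\ell$ is rough. In Subsection~\ref{sub:demand} we prove such a bound by penalization. Subsection~\ref{sub:end} concludes.

We shall use the two partitions of $[0,T]$ whose interior points are the even, respectively the odd, multiples of $\tau$. Their blocks have length at most $2\tau$. For each partition, let $F$ be the set of $t$ such that $t$ and $t+\tau$ lie in the same half-open block. Then $F$ and $F+\tau$ are disjoint, and the two sets $F$ cover $[0,T-\tau)$. We write $\Lambda^F_\tau$ for the part of $\Lambda_\tau$ coming from $t\in F$.

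\subsection{From the Law of Demand to a Feedback}\label{sub:feedback}

\begin{lemma}\label{lem:feedback}
Let $\ell$ be $\omega$-rough. Suppose that $\Lambda_\tau(P)\le C\omega(\tau)$ for all small $\tau$, uniformly over the optimal $P\in\cR(\mu)$. Then every optimal $P$ is strict Markovian.
\end{lemma}

\begin{proof}
Let $P$ be optimal. Disintegrating the measure $\dd t\,\E[\delta_{X_t}\otimes Q_t]$ gives a Borel kernel $q(t,x)$ such that $q_t:=q(t,X_t)=\E[Q_t\mid X_t]$ for a.e.\ $t$. We show that $q_t$ is a Dirac mass.

Fix $\theta\in[0,\tau)$ and cut $[0,T]$ at the points of $\theta+\tau\mathbb Z$. On each block $[t_k,t_{k+1}]$ consider the segment
\[
S_k=(X_t,\ K_t-K_{t_k},\ Q_t)_{t_k\le t\le t_{k+1}} .
\]
Define a law $P^\theta$ as follows. Draw $S_0$ from its law under $P$. Given the earlier segments, draw $S_k$ from its $P$-conditional law given $X_{t_k}$. By induction, each $S_k$ has the same law under $P^\theta$ as under $P$. Almost every one of these conditional laws solves the martingale problem on its block, and so their concatenation solves it on $[0,T]$. Thus $P^\theta\in\cR(\mu)$. Since the cost is a sum over the segments, $P^\theta$ is optimal.

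For $t\le T-\tau$, let $s$ be the point of $\theta+\tau\mathbb Z$ in $(t,t+\tau]$. Under $P^\theta$, and for a.e.\ $t$, the measures $Q_t$ and $Q_{t+\tau}$ are conditionally independent given $X_s$. The pairs $(Q_t,X_s)$ and $(X_s,Q_{t+\tau})$ have the same laws as under $P$. The function $\Gamma_v$ is affine in each argument, so averaging the bound on $\Lambda_\tau(P^\theta)$ over $\theta$ gives
\begin{equation}\label{spliced}
\int_0^{T-\tau}\frac1\tau\int_t^{t+\tau}\E\,\Gamma_{\Delta_\tau\ell(t)}\big(\E[Q_t\mid X_s],\,\E[Q_{t+\tau}\mid X_s]\big)\,\dd s\,\dd t\le C\omega(\tau).
\end{equation}
All expectations here are under $P$.

The function $\Gamma_v$ is $|v|$-Lipschitz in each argument for $W_1$. By the convexity of $W_1$,
\[
\E\,W_1(\E[Q_t\mid X_s],q_t)\le\E\,W_1(Q_t,Q_s)+\E\,W_1(q_s,q_t)
\]
for a.e.\ $(t,s)$, and similarly for $Q_{t+\tau}$. Replacing both arguments in \eqref{spliced} by $q_t$ therefore changes the left side by at most $\int|\Delta_\tau\ell|\,r_\tau\,\dd t$, where
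\[
r_\tau(t)=\frac1\tau\int_t^{t+\tau}\E\big[W_1(Q_t,Q_s)+W_1(Q_{t+\tau},Q_s)+2W_1(q_s,q_t)\big]\dd s .
\]
The functions $r_\tau$ are uniformly bounded. By the continuity of translations they tend to zero in $L^1$, hence in $L^2$.

Take $\tau=\tau_j$ and divide by $a_j$. The weakly convergent sequence $(v_j)$ is bounded in $L^2$, so
\begin{equation}\label{gammazero}
\int_0^T\E\,\Gamma_{v_j(t)}(q_t,q_t)\,\dd t\le C\frac{\omega(\tau_j)}{a_j}+\|v_j\|_{L^2}\|r_{\tau_j}\|_{L^2}\longrightarrow0 .
\end{equation}
For $i\le N$, put $w(t)=\E\iint(u_i-u_i')(u-u')\,q_t(\dd u)q_t(\dd u')$. By symmetry,
\[
|w(t)\cdot v|\le2\diam(U)\,\E\,\Gamma_v(q_t,q_t).
\]
So \eqref{gammazero} and property ii) give $w=0$. The $i$-th coordinate of $w(t)$ is twice the expected variance of $u_i$ under $q_t$. Hence $q_t=\delta_{\alpha(t,X_t)}$ a.e.\ for a Borel $U$-valued function $\alpha$. Finally,
\[
\E\int_U|u-\alpha(t,X_t)|\,Q_t(\dd u)=\E\int_U|u-\alpha(t,X_t)|\,q_t(\dd u)=0
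\]
for a.e.\ $t$, which means that $Q_t=\delta_{\alpha(t,X_t)}$.
\end{proof}

\subsection{Penalization and the Law of Demand}\label{sub:demand}

Let $0<\delta\le\min(r_0,1)$ and $n=\delta^{-2}$. The penalized coefficients are
\[
b^n=b-n(x-\Pi x),\qquad f^n=f+n\,h\cdot(x-\Pi x).
\]
Take a relaxed control $(X_0,Q,M)$, with reflected state $(X,K)$ and law $P$. Take also a progressively measurable process $z$ with $|z_t|\le\delta$, and an $\mathcal F_0$-measurable $Z_0$ with $|Z_0-X_0|\le\delta$. The \emph{shaken} penalized state and its cost are
\begin{align}
\dd Z_t&=\int_Ub^n(t,Z_t+z_t,u)\,Q_t(\dd u)\,\dd t+\int_U\sigma(t,Z_t+z_t,u)\,M(\dd u,\dd t),\label{shaken}\\
\tilde J&=\E\Big(\int_0^T\!\!\int_U\big[f^n(t,Z_t+z_t,u)+\ell(t)\cdot u\big]Q_t(\dd u)\,\dd t+g(Z_T)\Big).\label{shakencost}
\end{align}

\begin{lemma}\label{lem:penal}
Under (R), we have $|\tilde J-J_\ell(\mu,P)|\le C\delta^{1/5}$, with $C$ independent of $\delta$, $\ell$, $z$, $Z_0$ and the control.
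\end{lemma}

\begin{proof}
Write $Z=Y-\tilde K$, where $\tilde K_t=n\int_0^t(Z_s+z_s-\Pi(Z_s+z_s))\dd s$. By convexity, $(Z_t+z_t-y)\cdot\dd\tilde K_t\ge0$ for $y\in\bar D$. Hence
\begin{equation}\label{almostnormal}
(Z_t-y)\cdot\dd\tilde K_t\ge-\delta\,\dd|\tilde K|_t\quad(y\in\bar D),\qquad Z_t\cdot\dd\tilde K_t\ge r_0\,\dd|\tilde K|_t .
\end{equation}
As in \eqref{apriori}, this gives
\begin{equation}\label{Zmoments}
\sup_t|Z_t|+|\tilde K|_T=O(1),\qquad\text{uniformly in }\delta .
\end{equation}
Put $\kappa=9/20$. By Kolmogorov's criterion, the $\kappa$-H\"older norms of $X$ and $Y$ are $O(1)$.

We first bound the distance to $\bar D$, following \cite{Slominski}. On $[s,s+1/n]$, compare $Z$ with the solution of $\dot y=-n(y-\Pi y)$, $y_s=Z_s$. It satisfies $\dist(y_t,\bar D)=e^{-n(t-s)}\dist(Z_s,\bar D)$. Since $x\mapsto x-\Pi x$ is $1$-Lipschitz, Gronwall's lemma gives
\[
|Z_t-y_t|\le e\Big(\delta+\sup_{|r-r'|\le1/n}|Y_r-Y_{r'}|\Big).
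\]
Iterating over consecutive intervals and summing a geometric series, we obtain
\[
\sup_t\dist(Z_t,\bar D)=O(\delta^{2\kappa}).
\]

Next, \eqref{normal} and \eqref{almostnormal} give
\[
(Z_t-X_t)\cdot(\dd K_t-\dd\tilde K_t)\le\dist(Z_t,\bar D)\,\dd|K|_t+\delta\,\dd|\tilde K|_t .
\]
The right side has total mass $O(\delta^{2\kappa})$. It\^o's formula for $|Z-X|^2$, with the BDG and Gronwall inequalities, yields $\sup_t|Z_t-X_t|=O(\delta^\kappa)$. Subtracting the two equations then gives $\sup_t|\tilde K_t-K_t|=O(\delta^\kappa)$.

The tariff terms in the two costs are equal. By \eqref{frozen}, the terms containing $f$ and $g$ differ by $O(\delta^\kappa)$. With $H_t=h(t,X_t)$, we also have
\[
\int_0^T(h(t,Z_t+z_t)-H_t)\cdot\dd\tilde K_t=O(\delta^\kappa).
\]
It remains to estimate $\int H\cdot\dd(\tilde K-K)$. Let $H^\rho$ be a mollification of the path $H$ at scale $\rho\le1$. Then $\sup|H-H^\rho|=O(\rho^\kappa)$ and $\sup(|H^\rho|+|\dot H^\rho|)=O(\rho^{\kappa-1})$. Pathwise integration by parts gives
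\[
\int_0^TH_t\cdot\dd(\tilde K-K)_t=O(\rho^\kappa+\rho^{\kappa-1}\delta^\kappa).
\]
Choose $\rho=\delta^\kappa$ and note that $\kappa^2>1/5$.
\end{proof}

\begin{lemma}[Law of demand]\label{lem:demand}
Under (R), every $\eta$-optimal $P\in\cR(\mu)$ satisfies
\[
\Lambda_\tau(P)\le C\tau^{1/42}+2\eta
\]
for small $\tau$. The constant $C$ is independent of $P$ and $\eta$, and depends on $\ell$ only through a bound on $\|\ell\|_\infty$.
\end{lemma}

\begin{proof}
Take $\delta=\tau^{5/42}$, so that
\begin{equation}\label{scales}
\delta^{1/5}=\delta^{-4}\tau^{1/2}=\tau^{1/42},\qquad n\tau\le\tau^{1/2}.
\end{equation}

\noindent\textbf{Step 1: A smooth subsolution.}
Consider \eqref{shaken}--\eqref{shakencost} as an ordinary control problem driven by a Brownian motion, with actions $(u,z)\in U\times\bar B(0,\delta)$. Let $V(t,x)$ be its value when $Z_t=x$. The coefficients are continuous and Lipschitz in $x$, and the costs are continuous with polynomial growth. Therefore $V$ is continuous and satisfies the dynamic programming principle \cite[Section~3.1]{KrylovBook}. The proof of \eqref{Zmoments}, started from $(t,x)$, gives $|V(t,x)|\le C(1+|x|)^C$ uniformly in $\delta$.

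Let $\zeta_\delta$ be a standard mollifier supported in $\bar B(0,\delta)$, and set $\Phi(t,x)=\int V(t,x-z)\zeta_\delta(z)\dd z$. Then
\begin{equation}\label{Phibounds}
|\nabla^k\Phi(t,x)|\le C\delta^{-k}(1+|x|)^C\quad(k\le3),\qquad \Phi(T,x)\le g(x)+C\delta(1+|x|)^C .
\end{equation}
For fixed $\delta$, the shaken cost is continuous in the initial state, uniformly over controls. Nearly optimal controls can thus be chosen piecewise constant in that state. Applying Lemma~\ref{lem:penal} to them, with $Z_0=X_0-z$ for each $|z|\le\delta$, gives
\begin{equation}\label{lower}
\int\Phi(0,x)\,\lambda(\dd x)\ge J^*-C\delta^{1/5}.
\end{equation}

Let $t<t'$, and let $u(\cdot)$ be a deterministic control. Let $X^n$ solve \eqref{shaken} with this control, with $z\equiv0$ and $X^n_t=x$. For a constant $|z|\le\delta$, the process $X^n-z$ solves \eqref{shaken} with the shake $z$. Apply dynamic programming at $(t,x-z)$ and integrate against $\zeta_\delta$. This gives
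\begin{equation}\label{sub}
\Phi(t,x)\le\E\Big(\Phi(t',X^n_{t'})+\int_t^{t'}\big[f^n(s,X^n_s,u(s))+\ell(s)\cdot u(s)\big]\dd s\Big).
\end{equation}
We have not mollified in time, so the tariff is unchanged.

\medskip\noindent\textbf{Step 2: Freezing everything except the tariff.}
Fix one of the two partitions and a block $[t,t']$. For $s\in[t,t']$, put
\[
G(s,x,u)=b^n(s,x,u)\cdot\nabla\Phi(t',x)+\tfrac12\Tr\big(\sigma\sigma^\top(s,x,u)\nabla^2\Phi(t',x)\big)+f^n(s,x,u).
\]
By \eqref{frozen}, \eqref{Phibounds} and $n=\delta^{-2}$,
\[
|G(s,y,u)-G(t,x,u)|\le C\delta^{-4}(1+|x|+|y|)^C\big(|s-t|^{1/2}+|y-x|\big).
\]
Within a block, a penalized state moves by $O(\tau^{1/2}+n\tau)=O(\tau^{1/2})$. If it starts from $x$, the constants grow polynomially in $|x|$. By \eqref{scales}, replacing $G(s,X^n_s,u)$ by $G(t,X^n_t,u)$ therefore causes an error $O(\tau^{1/42})$.

In \eqref{sub}, let $u(s)$ be a measurable minimizer of $G(t,x,u)+\ell(s)\cdot u$. It\^o's formula for $\Phi(t',\cdot)$ gives
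\begin{equation}\label{block1}
\Phi(t,x)-\Phi(t',x)\le\int_t^{t'}\min_{u\in U}\big[G(t,x,u)+\ell(s)\cdot u\big]\dd s+C(1+|x|)^C\tau^{1/42}(t'-t).
\end{equation}

Now let $(X_0,Q,M)$ realize $P$. Let $Z$ solve \eqref{shaken} with this control, with $z\equiv0$ and $Z_0=X_0$. The same computation gives
\begin{multline}\label{block2}
\E\int_t^{t'}\!\!\int_UG(t,Z_t,u)\,Q_s(\dd u)\,\dd s\\
\le\E\Big(\Phi(t',Z_{t'})-\Phi(t',Z_t)+\int_t^{t'}\!\!\int_Uf^n(s,Z_s,u)\,Q_s(\dd u)\,\dd s\Big)+C\tau^{1/42}(t'-t).
\end{multline}
For $s\in[t,t')$, define the nonnegative regret
\[
R_s(u)=G(t,Z_t,u)+\ell(s)\cdot u-\min_{\tilde u\in U}\big[G(t,Z_t,\tilde u)+\ell(s)\cdot\tilde u\big].
\]
Combine \eqref{block2} with \eqref{block1} at $x=Z_t$, and sum over the blocks. The terms in $\Phi$ telescope. By \eqref{Phibounds}, \eqref{lower} and Lemma~\ref{lem:penal},
\begin{equation}\label{regret}
\E\int_0^T\!\!\int_UR_s(u)\,Q_s(\dd u)\,\dd s\le\tilde J-\int\Phi(0,\cdot)\,\dd\lambda+C\tau^{1/42}\le\eta+C\tau^{1/42}.
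\end{equation}

\noindent\textbf{Step 3: Comparing two times.}
If $s\in F$, then $R_s$ and $R_{s+\tau}$ involve the same function $G(t,Z_t,\cdot)$. Hence, for all $u,u'\in U$,
\[
\Delta_\tau\ell(s)\cdot(u'-u)=R_s(u)-R_s(u')+R_{s+\tau}(u')-R_{s+\tau}(u)\le R_s(u)+R_{s+\tau}(u').
\]
The right side is nonnegative, so it also bounds the positive part of the left side. Integrate against $Q_s(\dd u)Q_{s+\tau}(\dd u')\dd s$ and use \eqref{regret}. This gives $\Lambda^F_\tau(P)\le\eta+C\tau^{1/42}$. Adding the bounds for the two partitions proves the lemma.
\end{proof}

\subsection{Conclusion}\label{sub:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A relaxed MFG solution is an optimal control for a flow in $\fM$. Part 1) therefore follows from Lemma~\ref{lem:demand} with $\eta=0$, Lemma~\ref{lem:feedback} and Proposition~\ref{prop:rough}. We turn to part 2).

\medskip\noindent\textbf{Step 1: Stability of the cost.}
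Consider coefficients $c=(b,\sigma,f,g,h)$ with no measure argument. Write $c^i\to c$ if they satisfy (A) with common constants, if $g^i\to g$ and $h^i\to h$ locally uniformly, and if
\[
\int_0^T\sup_{|x|\le\rho,\,u\in U}|\varphi^i-\varphi|(t,x,u)\,\dd t\longrightarrow0\qquad(\varphi=b,\sigma,f;\ \rho>0).
\]
We claim that the costs then converge, uniformly over the controls $(X_0,Q,M)$.

Drive both equations by the same control. Since $(X^i-X)\cdot\dd(K^i-K)\ge0$, the usual estimate gives
\[
\E\sup_t\big(|X^i_t-X_t|^2+|K^i_t-K_t|^2\big)\le C\,\E\int_0^T\sup_u\big(|b^i-b|^2+|\sigma^i-\sigma|^2\big)(t,X_t,u)\,\dd t .
\]
By \eqref{apriori} and truncation, the right side tends to zero uniformly in the control. It follows that the differences of the running and terminal costs tend to zero in probability, uniformly in the control. The same is true of $\int(h^i(t,X^i_t)-h(t,X_t))\cdot\dd K^i_t$. By \eqref{apriori}, the paths $t\mapsto h(t,X_t)$ form a tight family. Mollifying them as in Lemma~\ref{lem:penal} gives the same conclusion for $\int h(t,X_t)\cdot\dd(K^i-K)_t$. All these variables are bounded in $L^2$, and the tariff terms are identical. This proves the claim.

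Let $c^\mu$ denote the coefficients frozen at $\mu$. By (A), $c^{\mu^i}\to c^\mu$ whenever $\mu^i\to\mu$ in $\fM$. Moreover, each $c^\mu$ is a limit of coefficients that satisfy (R). To see this, mollify $b,\sigma$ in $t$, and mollify $f,g,h$ in $(t,x)$ and multiply them by a smooth cutoff in $x$.

\medskip\noindent\textbf{Step 2: A uniform modulus.}
For $L\in\mathbb N$, put
\[
\omega_L(\tau)=\tau+\sup\big\{\Lambda_\tau(P):\ \mu\in\fM,\ \|\ell\|_\infty\le L,\ P\text{ minimizes }J_\ell(\mu,\cdot)\big\}.
\]
We show that $\omega_L$ is a modulus. Let $\tau_i\to0$, and let $(\mu^i,\ell^i,P^i)$ be as in the supremum. By compactness we may assume that $\mu^i\to\mu$. Given $\eta>0$, choose coefficients $\tilde c$ satisfying (R) whose cost is within $\eta$ of that of $c^\mu$ for every control. For large $i$, a control realizing $P^i$ is $4\eta$-optimal for $\tilde c$ with tariff $\ell^i$. The quantity $\Lambda_\tau$ involves only $Q$ and the tariff. Lemma~\ref{lem:demand}, applied to $\tilde c$, therefore gives
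\[
\Lambda_{\tau_i}(P^i)\le C_{\eta,L}\,\tau_i^{1/42}+8\eta .
\]
Since $\eta$ is arbitrary, $\omega_L(\tau)\to0$.

By Proposition~\ref{prop:rough}, the tariffs that are $\omega_L$-rough for every $L$ form a residual set. Take $\ell$ in this set, $\varepsilon\ne0$ and $L\ge|\varepsilon|\,\|\ell\|_\infty$. Lemma~\ref{lem:feedback} applies to $\varepsilon\ell$ and to every $\mu\in\fM$, so $\ell$ purifies the game.

The last assertion of the theorem follows from the existence of relaxed solutions.
\end{proof}

\section{Uncontrolled Volatility: the Exponent $1/2$}\label{sec:half}

When only the drift is controlled, actions taken at nearby times can be exchanged directly. This gives the optimal exponent in every convex domain.

\begin{assumption}{U}
The volatility $\sigma$ does not depend on $u$. The boundary cost $h$ does not depend on $m$, and it is of class $C^{1,2}$ in $(t,x)$ with derivatives of polynomial growth.
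\end{assumption}

\begin{theorem}\label{thm:half}
Under (A), (R) and (U), every $\frac12$-rough tariff purifies the game. This applies to $\ell^\gamma$ for $\gamma<\frac12$, and to almost every fractional Brownian path of index $H<\frac12$. The first statement becomes false if $\frac12$-rough is replaced by $\beta$-rough, for any $\beta>\frac12$.
\end{theorem}

The proof uses a sharper law of demand.

\begin{lemma}\label{lem:half}
Under (A), (R) and (U), let $\mu\in\fM$. Then $\Lambda_\tau(P)\le C\tau^{1/2}$, uniformly over the optimal $P\in\cR(\mu)$.
\end{lemma}

\begin{proof}
By (U), the noise in \eqref{state} is $\sigma(t,X_t)\dd B_t$ for a Brownian motion $B$. Fix one of the two partitions, with blocks $I_k=[t_k,t_{k+1})$.

\medskip\noindent\textbf{Step 1: A competitor.}
For $t\in F$, define the signed measure
\[
\nu_t=\iint\mathbf 1_{\{\Delta_\tau\ell(t)\cdot(u'-u)>0\}}(\delta_{u'}-\delta_u)\,Q_t(\dd u)\,Q_{t+\tau}(\dd u').
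\]
Put $\tilde Q_t=Q_t+\nu_t$ and $\tilde Q_{t+\tau}=Q_{t+\tau}-\nu_t$ for $t\in F$, and $\tilde Q=Q$ at all other times. These are probability measures, obtained by exchanging $u$ and $u'$ whenever the exchange lowers the tariff paid.

The process $\tilde Q$ anticipates, so we use its predictable projection $Q'_t=\E[\tilde Q_t\mid\mathcal F_{t-}]$. Let $(X',K')$ be the state controlled by $Q'$, with the same $X_0$ and $B$. Its law $P'$ belongs to $\cR(\mu)$. Because $\ell$ is deterministic,
\begin{equation}\label{gain}
\E\int_0^T\!\!\int_U\ell(t)\cdot u\,(Q'_t-Q_t)(\dd u)\,\dd t=-\Lambda^F_\tau(P).
\end{equation}
For $\varphi\in\{b,f\}$, the bounds \eqref{apriori} and \eqref{frozen} give
\begin{multline}\label{swap}
\E\Big[\int_{I_k}\!\int_U\varphi(t,X_t,u)(Q'_t-Q_t)(\dd u)\,\dd t\Bigm|\mathcal F_{t_k}\Big]\\
=\E\Big[\int_{I_k\cap F}\!\int_U\big(\varphi(t,X_t,u)-\varphi(t+\tau,X_{t+\tau},u)\big)\nu_t(\dd u)\,\dd t\Bigm|\mathcal F_{t_k}\Big]=O(\tau^{3/2}).
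\end{multline}

\noindent\textbf{Step 2: The displacement of the state.}
Put
\[
Z=X'-X,\qquad \xi_t=\int_Ub(t,X_t,u)(Q'_t-Q_t)(\dd u),\qquad y(t)=\E\sup_{s\le t}|Z_s|^2 .
\]
We have $\sup_t|\xi_t|=O(1)$. By \eqref{swap}, $\int_{I_k}\xi_t\dd t=d_k+d_k'$, where $d_k=O(\tau^{3/2})$ and the $d_k'=O(\tau)$ are martingale differences. There are at most $T/\tau+2$ blocks, so
\begin{equation}\label{driver}
\E\sup_t\Big|\int_0^t\xi_s\,\dd s\Big|^2\le C\tau .
\end{equation}
We claim that
\begin{equation}\label{cross}
\E\sup_{r\le t}\Big|\int_0^rZ_s\cdot\xi_s\,\dd s\Big|\le C\tau+C(\tau\,y(t))^{1/2}.
\end{equation}

On $I_k$, write $Z_s=Z_{t_k}+(Z_s-Z_{t_k})$. Over the complete blocks, the first part gives $\sum_kZ_{t_k}\cdot(d_k+d'_k)$. The Cauchy--Schwarz inequality for the $d_k$ and the BDG inequality for the $d'_k$ bound its contribution by $C(\tau y(t))^{1/2}$. The last incomplete block contributes at most $C\tau$.

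The increment $Z_s-Z_{t_k}$ has three parts. Its drift part is $O(\tau)$. Its martingale part has $L^2$ norm at most $C(\tau y(t))^{1/2}$, because $\sigma$ is Lipschitz and uncontrolled. The modulus of its reflection part, integrated over $s\in[0,T]$, is at most $2\tau(|K|_T+|K'|_T)=O(\tau)$. This proves \eqref{cross}.

Since $Z\cdot\dd(K'-K)\ge0$, It\^o's formula, the BDG inequality and \eqref{cross} give
\[
y(t)\le\tfrac12y(t)+C\tau+C\int_0^ty(s)\,\dd s .
\]
Hence $y(T)\le C\tau$. Subtracting the two equations and using \eqref{driver}, we also obtain $\E\sup_t|K'_t-K_t|^2\le C\tau$.

\medskip\noindent\textbf{Step 3: The cost.}
By Step 2 and \eqref{swap}, the expected costs coming from $f$ and $g$ change by at most $C\tau^{1/2}$. With $H_t=h(t,X_t)$, the boundary cost changes by
\[
\int_0^T\big(h(t,X'_t)-H_t\big)\cdot\dd K'_t+H_T\cdot(K'_T-K_T)-\int_0^T(K'_t-K_t)\cdot\dd H_t .
\]
By (U), $H$ is a continuous semimartingale. Its bracket and the variation of its finite variation part are $O(1)$. So the expectation of this expression is also at most $C\tau^{1/2}$. Optimality and \eqref{gain} now give
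\[
0\le J_\ell(\mu,P')-J_\ell(\mu,P)\le C\tau^{1/2}-\Lambda^F_\tau(P).
\]
Adding the bounds for the two partitions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The positive statements follow from Lemmas~\ref{lem:half} and~\ref{lem:feedback} and Proposition~\ref{prop:rough}.

For the last statement, take $N=1$ and let $\ell$ be the function \eqref{weier} with $\gamma=\frac12$. It is $\frac12$-H\"older, and it is $\beta$-rough for every $\beta>\frac12$. In Remark~\ref{rem:examples}(a), replace the running cost by $|x|-\ell(t)u$. The resulting game satisfies (A), (R) and (U). With the tariff $\ell$ it becomes the game of that remark with zero tariff, which has no strict solution.
\end{proof}

\section{Smooth Coefficients: a Necessary and Sufficient Condition}\label{sec:smooth}

In the last example, the running cost cancels the tariff. For smooth games on $\R^d$ with uncontrolled volatility and scalar actions, we show that such a cancellation, on a set of times of positive measure, is the only obstruction to purifying the whole class. Put
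\[
d_*(m,m')=\sup\Big\{\int\phi\,\dd(m-m'):\ \phi\in C^2(\R^d),\ |\nabla\phi|\le1,\ |\nabla^2\phi|\le1\Big\}.
\]

\begin{assumption}{S}
We have $D=\R^d$, and $\sigma$ does not depend on $u$. The functions $b,\sigma,f,g$ are of class $C^2$ in $x$, with first and second derivatives bounded by $C(1+|x|+\|m\|)^C$. For $\varphi\in\{b,f\}$,
\[
|\varphi(t,x,m,u)-\varphi(s,x,m',u)|\le C(1+|x|+\|m\|+\|m'\|)^C\big(|t-s|+d_*(m,m')\big).
\]
\end{assumption}

This allows, for instance, interaction through the mean or through convolution with a smooth kernel whose derivatives are bounded.

\begin{theorem}\label{thm:smooth}
\begin{description}
\item[1)] Under (A) and (S), every $1$-rough tariff purifies the game. This applies to $\ell^\gamma$ for every $\gamma<1$, and to almost every fractional Brownian path of any index, including Brownian motion.
\item[2)] Let $N=1$. A tariff purifies every game satisfying (A) and (S) if and only if it agrees with no Lipschitz function on a set of positive measure.
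\end{description}
\end{theorem}

The key point is that the expected Hamiltonian, as a function of time and price, is concave in the price and monotone in time up to a correction. A mixture of actions produces a kink in it. We may assume that $\diam U>0$.

\begin{lemma}\label{lem:psi}
Assume (A) and (S). Let $\mu$ be the flow of an MFG solution with tariff $\ell$, and let $P\in\cR(\mu)$ be any optimal control. For $i\le N$, put
\[
\bar v(t)=\E\int_Uu\,Q_t(\dd u),\qquad w(t)=\frac{\E\,\mathrm{Cov}(Q_t)\,e_i}{\diam U},
\]
where $\mathrm{Cov}(Q_t)$ is the covariance matrix of $Q_t$. There is a locally bounded function $\psi(t,p)$ on $[0,T]\times\R^N$, nonincreasing in $t$ and continuous in $p$, such that for a.e.\ $t$ and all $p$,
\begin{equation}\label{kink}
\psi(t,p)\le\psi(t,\ell(t))+\bar v(t)\cdot(p-\ell(t))-|w(t)\cdot(p-\ell(t))| .
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula gives $d_*(\mu_s,\mu_t)\le C|t-s|$. The frozen coefficients $b$ and $f$ are thus Lipschitz in $t$, with a constant that grows polynomially in $|x|$.

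We recall the maximum principle for relaxed controls; compare \cite{MB}. Let $\sigma_j$ be the columns of $\sigma$, and let a bar denote integration against $Q_t$ at $(t,X_t)$. The linear backward equation
\[
\dd Y_t=-\Big(\overline{\nabla b}^{\,\top}Y_t+\sum_j\nabla\sigma_j^\top Z^j_t+\overline{\nabla f}\Big)\dd t+\sum_jZ^j_t\,\dd B^j_t+\dd M^\perp_t,\qquad Y_T=\nabla g(X_T),
\]
has a solution in which $M^\perp$ is a square integrable martingale orthogonal to $B$ and $\E(\sup_t|Y_t|^2+\int_0^T|Z_t|^2\dd t)<\infty$; see \cite[Section~5.1]{EPQ}. Put
\[
G_t(u)=Y_t\cdot b(t,X_t,u)+f(t,X_t,u).
\]
Let $Q'$ be another predictable $\cP(U)$-valued process. The derivative at $\theta=0$ of the state controlled by $Q+\theta(Q'-Q)$ solves
\[
\dd\chi_t=\Big(\overline{\nabla b}\,\chi_t+\int_Ub\,\dd(Q'_t-Q_t)\Big)\dd t+\sum_j\nabla\sigma_j\,\chi_t\,\dd B^j_t,\qquad\chi_0=0 .
\]
By It\^o's formula for $Y\cdot\chi$, the derivative of the cost equals
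\[
\E\int_0^T\!\!\int_U\big[G_t(u)+\ell(t)\cdot u\big](Q'_t-Q_t)(\dd u)\,\dd t .
\]
This is nonnegative by optimality. Take for $Q'_t$ the Dirac mass at a measurably selected minimizer. We find that, for a.e.\ $t$, $Q_t$ is a.s.\ carried by the minimizers of $G_t(u)+\ell(t)\cdot u$.

Next let $t<t'$, and let $u$ be an $\mathcal F_t$-measurable action. In $G_{t'}(u)$, replace the time argument $t'$ of $b$ and $f$ by $t$. This changes the expectation by at most $C(t'-t)$. Then apply It\^o's formula to $s\mapsto Y_s\cdot b(t,X_s,u)+f(t,X_s,u)$ on $[t,t']$. The local martingale part is a martingale, by the BDG inequality and the moment bounds. The drift is bounded by
\[
C(1+|X_s|)^C(1+|Y_s|+|Z_s|),
\]
which is integrable and does not depend on $u$. Hence there is a bounded nondecreasing function $A$, independent of $u$, such that
\[
\E\,G_{t'}(u)\le\E\,G_t(u)+A(t')-A(t).
\]
Define
\[
\psi(t,p)=\E\min_{u\in U}\big[G_t(u)+p\cdot u\big]-A(t).
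\]
Using the minimizer at time $t$ as a competitor at time $t'$ gives $\psi(t',p)\le\psi(t,p)$.

Finally, let $\bar u_i=\int u_i\,Q_t(\dd u)$ and consider the probability measures
\[
Q_t^\pm(\dd u)=\Big(1\pm\frac{u_i-\bar u_i}{\diam U}\Big)Q_t(\dd u).
\]
They are carried by the minimizers at the price $\ell(t)$, and their expected barycenters are $\bar v(t)\pm w(t)$. Bounding the minimum at the price $p$ by the average against $Q^\pm_t$ gives
\[
\psi(t,p)\le\psi(t,\ell(t))+(\bar v(t)\pm w(t))\cdot(p-\ell(t)).
\]
The better of the two signs yields \eqref{kink}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $P$ be an MFG solution with flow $\mu$, and let $q(t,X_t)=\E[Q_t\mid X_t]$. The mimicking theorem \cite[Corollary~3.7]{BS} provides a weak solution $\hat X$ of the equation with drift $\int b\,\dd q$ and diffusion matrix $\sigma\sigma^\top$ that has the same time marginals as $X$. The control $q(t,\hat X_t)$ has the same cost as $P$, so it is optimal. If it is strict, then $P$ is strict Markovian, as at the end of Lemma~\ref{lem:feedback}. To prove purification it therefore suffices to show that $w=0$ in Lemma~\ref{lem:psi}, for every optimal control and every $i$.

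1) Take $p=\ell(t+\tau)$ in \eqref{kink} and use the monotonicity of $\psi$. For a.e.\ $t\le T-\tau$,
\[
|w(t)\cdot\Delta_\tau\ell(t)|\le\psi(t,\ell(t))-\psi(t+\tau,\ell(t+\tau))+\bar v(t)\cdot\Delta_\tau\ell(t).
\]
The function $t\mapsto\psi(t,\ell(t))$ is bounded, so the difference of the first two terms integrates to at most $C\tau$. With the notation of Definition~\ref{def:rough},
\[
\int_0^T|w\cdot v_j|\,\dd t\le C\frac{\tau_j}{a_j}+\int_0^T\bar v\cdot v_j\,\dd t .
\]
The right side tends to zero by property i). Property ii) gives $w=0$.

2) The condition on $\ell$ is unchanged when $\ell$ is multiplied by $\varepsilon\ne0$, so we take $\varepsilon=1$. Suppose that $w>0$ on a set of positive measure. Then there are rationals $c_1<c_2$ and a set $E$ of positive measure on which \eqref{kink} holds and
\[
\bar v(t)-w(t)\le c_1<c_2\le\bar v(t)+w(t).
\]
The functions
\[
\theta_k(t)=\max_{|p|\le\|\ell\|_\infty}\big[\psi(t,p)-c_kp\big],\qquad k=1,2,
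\]
are nonincreasing. By \eqref{kink}, for $t\in E$ both maxima are attained at $p=\ell(t)$. Consequently
\[
\ell(t)=\frac{\theta_1(t)-\theta_2(t)}{c_2-c_1}\qquad(t\in E).
\]
A function of bounded variation coincides with a Lipschitz function outside a set of arbitrarily small measure. So $\ell$ agrees with a Lipschitz function on a set of positive measure. This proves that the condition is sufficient.

Conversely, suppose that $\ell=\tilde\ell$ on a set $E$ of positive measure, with $\tilde\ell$ Lipschitz. The game with $D=\R$, $\lambda=\delta_0$, $U=\{-1,1\}$, $b=\sigma=g=h=0$ and $f=-\tilde\ell(t)u$ satisfies (A) and (S). With the tariff $\ell$, both actions are optimal at the times in $E$. Mixing them equally on $E$, and minimizing pointwise elsewhere, gives a solution that is not strict.
\end{proof}

\end{document}
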